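\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[A critical dimension for acceleration]{A critical dimension for the acceleration of smooth nonlinear iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

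\begin{abstract}
On a network of spectral dimension $d$, the Jacobi polynomial iteration improves the squared error of gossip from $t^{-d/2}$ to $t^{-d}$. We study whether this doubling of the exponent survives when the iteration is nonlinear. We consider maps on a Hilbert space whose derivative is Lipschitz and, at the limit point, self-adjoint with spectrum in $[0,1]$. We assume that the plain iteration from the given starting point has squared error $O(t^{-d/2})$. The best worst-case rate then jumps at $d=4$. For $d>4$, a momentum iteration tuned only by its budget reaches the optimal error $O(N^{-d})$ in $N$ evaluations. For $d<4$, no method improves on $N^{-d/2}$ in the worst case. At $d=4$ we give bounds showing that the exponent depends on the size of the nonlinearity. If the nonlinearity vanishes to order $p\geq2$ at the limit, the critical dimension is $4/(p-1)$. In particular, suppose that gradient descent on a possibly non-convex function with Lipschitz gradient and Hessian approaches the infimum at rate $t^{-\omega}$. Then the best rate that a deterministic first-order method can guarantee is $N^{-2\omega}$ if $\omega>3$, and $N^{-\omega}$ if $\omega<3$.
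\end{abstract}

\maketitle

\section{Introduction}

In large problems, an iteration $y^{t+1}=\Phi(y^t)$ often converges like a power of $t$ over the whole range of times that one can afford. Berthier, Bach and Gaillard \cite{BBG} studied this regime for gossip, where $\Phi$ is the multiplication by an averaging matrix $W$. They showed that the relevant parameter is the spectral dimension $d$ of the network. The squared error of lazy simple gossip has decay exponent $d/2$, and a second-order recursion built from Jacobi polynomials raises it to $d$.

The same doubling occurs for linear inverse problems \cite{Brakhage,Hanke} and for quadratic optimization with power-law spectra \cite{Cunha,VY,Bach}. On lattices it reflects the passage from a heat equation to a damped wave equation \cite{BL}. All these results concern linear iterations, for which the error is a polynomial in a fixed operator. Yet the spectral dimension is defined in \cite{BBG} by the speed at which the plain iteration converges from one starting point, and this makes sense for any map. One can therefore ask: \emph{if a nonlinear iteration has squared error $t^{-d/2}$, can its limit be computed with squared error $N^{-d}$ from $N$ evaluations of $\Phi$?}

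Existing results on nonlinear acceleration make assumptions of another kind. For convex functions, restarts \cite{RA} and vanishing friction \cite{ADR} exploit a growth condition that holds at all points near the minimizers. Extrapolation methods are analyzed near a fixed point with a spectral gap \cite{SAB}. For non-convex functions with Lipschitz Hessian, momentum finds some approximately stationary point faster than gradient descent \cite{CDHS}, but this point need not be as good as the limit of gradient descent. Momentum has also been studied as a regularization method for nonlinear inverse problems, under a tangential cone condition \cite{HR}. In the other direction, gradient descent is optimal under Polyak--\L ojasiewicz conditions when only the gradient is Lipschitz \cite{YFL,MKT}. None of these results answers the question above.

We show that the answer is governed by a critical dimension. Assume that $\Phi'$ is Lipschitz and that, at the limit point, it is self-adjoint with spectrum in $[0,1]$, like a lazy gossip matrix. Then the smallest squared error that a deterministic method can guarantee is
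\begin{equation*}
\cE_N\asymp N^{-d/2}\quad\text{if }d<4\,,\qquad\qquad \cE_N\asymp N^{-d}\quad\text{if }d>4\,.
\end{equation*}
Above dimension $4$, the nonlinearity costs only a constant factor, and no convexity or contraction property is needed. Below dimension $4$, the plain iteration is optimal. If the nonlinearity vanishes to order $p\geq 2$ at the limit, the threshold is $4/(p-1)$. It equals $2$ for the sine coupling of phase synchronization.

The optimal rate above the threshold is reached by the following iteration. Given an integer $N\geq2$, run $N$ plain steps and set $x^0=z^0=y^N$. Then compute, for $k\geq1$,
\begin{equation}\label{eq:iteration}
w^k=x^{k-1}+\frac{z^{k-1}-x^{k-1}}{\tau_k}\,,\qquad x^k=\Phi(w^k)\,,\qquad z^k=z^{k-1}+\tau_k(x^k-w^k)\,,
\end{equation}
with the weights
\begin{equation}\label{eq:weights}
\tau_0=1\,,\qquad \tau_k=\tau_{k-1}\Big(1+\frac{\ell(\tau_{k-1})^2}{6N}\Big)\,,\qquad \ell(s)=1+\min\Big(\ln s,\ln\frac Ns\Big)\,.
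\end{equation}
Stop at the first index $K$ such that $\tau_K\geq N$, and return $x^K$. This takes $O(N)$ evaluations of $\Phi$. The weights depend neither on $d$ nor on $\Phi$, and no inner product is computed. Hence \eqref{eq:iteration} is a distributed algorithm whenever $\Phi$ is.

The recursion \eqref{eq:iteration} is that of Nesterov \cite{Nesterov83}, in a standard three-sequence form (see \cite{AO}). What is new is the nearly geometric growth of the weights, and the analysis. Two older ideas guide this analysis. The first is that momentum methods and stabilized Runge--Kutta methods integrate a dissipative flow with long steps \cite{KS,VHS}. The second is that a small solution of a nonlinear parabolic equation behaves like a linear one when the nonlinearity is of high enough order \cite{Fujita,BKL}. The lower bounds hide small bumps, in the manner of Nemirovski and Yudin \cite{NY}, and amplify their effect by an instability.

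Our lower bounds are worst-case statements. Those at and below the threshold use unstable trajectories, so they do not exclude acceleration under further assumptions such as convexity. At the threshold we bound the exponent from both sides but do not determine it.

\medskip
\textbf{Outline of the paper.} Section \ref{sec:setting} defines the class of problems. Section \ref{sec:design} explains the choice of the weights. Section \ref{sec:guarantees} states the main theorem and the guarantees for \eqref{eq:iteration}, and Section \ref{sec:lower} states the lower bounds. Section \ref{sec:applications} applies them to gradient descent and to phase synchronization. The main proofs are in the appendices.

\section{Problem setting}\label{sec:setting}

A \emph{problem} is a continuously differentiable map $\Phi$ from a real Hilbert space to itself, together with a starting point $y^0$. Its \emph{simple iteration} is $y^{t+1}=\Phi(y^t)$. Superscripts on vectors are time indices.

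\begin{definition}\label{def:class}
Let $d,M,R>0$ and $p\geq2$. A problem belongs to the class $\cC=\cC(d,p,M,R)$ if there is a point $y^*$ such that:
\begin{itemize}
\item[(H1)] $\|y^t-y^*\|^2\leq R^2(t+1)^{-d/2}$ for all $t\geq0$;
\item[(H2)] $W=\Phi'(y^*)$ is self-adjoint, with spectrum in $[0,1]$;
\item[(H3)] $\|\Phi'(x)-\Phi'(x')\|\leq M\max(\|x-y^*\|,\|x'-y^*\|)^{p-2}\,\|x-x'\|$ for all $x,x'$.
\end{itemize}
The \emph{critical dimension} is $d_c=4/(p-1)$.
\end{definition}

Hypothesis (H1) concerns a single trajectory. The fixed point $y^*$ need not be isolated or attracting. When $\Phi$ is a lazy gossip matrix and $y^0$ is the indicator of a vertex, $\|y^t\|^2$ is the return probability at time $2t$. Thus $d$ plays the role of the spectral dimension of \cite{BBG}.

For $p=2$, hypothesis (H3) says that $\Phi'$ is $M$-Lipschitz. It holds with $p=3$ if $\Phi''$ is $M$-Lipschitz and vanishes at $y^*$. Hypothesis (H2) holds for gradient descent, $\Phi=I-\nabla f$, if $\nabla f$ is $1$-Lipschitz and $y^*$ is a local minimizer.

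\medskip
\textbf{Optimal error.} A \emph{method} knows $y^0$, evaluates $\Phi$ at $N$ adaptively chosen points, and returns a point $\hat y$. We set
\begin{equation*}
\cE_N=\inf_{\text{methods}}\ \sup_{(\Phi,y^0)\in\cC}\|\hat y-y^*\|^2\,,
\end{equation*}
where methods are deterministic and the space is $\ell^2$. A finite-dimensional problem is viewed as a problem on $\ell^2$ by letting $\Phi$ act as the identity on the other coordinates. The sequence $\cE_N$ is non-increasing, and the simple iteration gives $\cE_N\leq R^2(N+1)^{-d/2}$.

\medskip
\textbf{Notation.} We write
\begin{equation*}
b=d/4\,,\qquad \nu=p-1\,,\qquad H=I-W\,.
\end{equation*}
Thus $\|y^t-y^*\|\leq R(t+1)^{-b}$, and $d>d_c$ means $\nu b>1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters of the class and on exponents fixed in the statement at hand. In particular they do not depend on $N$, on the problem, or on the dimension of the Hilbert space. We write $A\asymp B$ for $cB\leq A\leq CB$.

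\section{Design of an accelerated iteration for nonlinear maps}\label{sec:design}

\subsection{The Jacobi recursion does not carry over}
The first idea is to replace $W$ by $\Phi$ in the iteration of \cite{BBG}:
\begin{equation*}
x^0=y^0\,,\qquad x^1=a_0\Phi(x^0)+(1-a_0)x^0\,,\qquad x^{t+1}=x^t+a_t(\Phi(x^t)-x^t)+c_t(x^t-x^{t-1})\,.
\end{equation*}
Here $a_0\in(1/2,1)$ and $a_t,c_t>0$. This can fail even in $\R^2$. Take $y^0=(1,0)$ and $\Phi(s,u)=(s/2,\,u+\varphi(s))$, where $\varphi\geq0$ is smooth, supported in $(1/2,1)$, and positive at $1-a_0/2$. Then $y^t=(2^{-t},0)$, so the problem is in $\cC$ for any $d,p$ and suitable $M,R$. But the second coordinate of $x^t$ is non-decreasing, and positive from $t=2$ on. Hence $x^t$ does not converge to $y^*=0$.

Since nothing is assumed about other trajectories, an early deviation from $(y^t)$ may never be corrected. An accelerated iteration must follow $(y^t)$ with a precision set by the final target.

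\subsection{Choice of the weights}
The following heuristic, for $p=2$ and $b>1$, is not used in the proofs. Step $k$ of \eqref{eq:iteration} stands for $\tau_k$ simple steps, so we associate with it the time
\begin{equation}\label{eq:clock}
t_k=N+\tau_1+\dots+\tau_k\,.
\end{equation}
The point $w^k$ averages about $\tau_k$ past values of $z$, and so lags by a time $\tau_k^2$. At time $t$, the simple iteration moves at speed $t^{-b-1}$ and the nonlinear part of $\Phi$ has Lipschitz constant $t^{-b}$. The lag thus causes a lasting error of order
\begin{equation*}
\int_N^\infty t^{-b}\,\tau(t)^2\,t^{-b-1}\,\diff t\,.
\end{equation*}
The usual weights $\tau_k\asymp k$ have $\tau^2\asymp t$ for $t\geq 2N$, which gives $N^{1-2b}$. This misses the target $N^{-2b}$, even after $N$ simple steps. The choice $\tau=t/N$ gives exactly $N^{-2b}$. It corresponds to $\tau_k=e^{k/N}$, and reaches the time $N^2$ in $N\ln N$ steps. The factor $\ell^2$ in \eqref{eq:weights} removes the logarithm by crossing the intermediate scales faster.

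\section{Performance guarantees}\label{sec:guarantees}

\begin{theorem}[The critical dimension]\label{thm:main}
Let $p\geq2$ and $d,M,R>0$.
\begin{enumerate}
\item If $d<d_c$, then $\cE_N\asymp N^{-d/2}$.
\item If $d>d_c$, then $\cE_N\asymp N^{-d}$.
\item If $d=d_c$, set $\kappa=MR^{p-1}$. There is a constant $C_p$, depending only on $p$, such that
\begin{equation*}
-\frac d2-\frac{C_p}{\kappa}\leq\liminf_{N\to\infty}\frac{\ln\cE_N}{\ln N}\leq\limsup_{N\to\infty}\frac{\ln\cE_N}{\ln N}\leq-\frac d2-\frac{d/2}{1+2^p\kappa}\,.
\end{equation*}
\end{enumerate}
\end{theorem}

At the critical dimension some acceleration is always possible. It is almost complete for small $\kappa$, and the gain in the exponent is of order $1/\kappa$ for large $\kappa$. Part (3) is proved in Appendix \ref{ap:critical}. The lower bounds in (1) and (2) follow from Section \ref{sec:lower}. The upper bound in (2) follows from the next result.

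\begin{theorem}\label{thm:upper}
Assume $d>d_c$. For every problem in $\cC$ and every $N\geq2$, the iteration \eqref{eq:iteration}--\eqref{eq:weights} uses at most $CN$ evaluations of $\Phi$, and
\begin{equation*}
\|x^K-y^*\|^2\leq CN^{-d}\,.
\end{equation*}
If $\Phi=I-\nabla f$, then also $|f(x^K)-f(y^*)|\leq CN^{-d-2}$.
\end{theorem}

The proof is in Appendix \ref{ap:upper}. When no budget is given, one can run the iteration for $N=2,4,8,\dots$, at the cost of a constant factor. The link with the linear theory is the following proposition, proved in Appendix \ref{ap:linearization}. It attaches a spectral measure of dimension at least $d$ to the nonlinear trajectory. We write $\Delta u^t=u^{t+1}-u^t$.

\begin{proposition}\label{prop:linearization}
Assume $d>d_c$ and set $a=pb-1$, so that $a>b$. For every problem in $\cC$ there is a vector $\xi$ such that $r^t=y^t-y^*-W^t\xi$ satisfies
\begin{equation*}
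\|r^t\|\leq\frac{C}{(t+1)^{a}}\,,\qquad\|Hr^t\|+\|\Delta r^t\|\leq\frac C{(t+1)^{a+1}}\,,\qquad\|H\Delta r^t\|\leq\frac C{(t+1)^{a+2}}\,.
\end{equation*}
The spectral measure $\sigma$ of $W$ at $\xi$ satisfies $\sigma([1-E,1])\leq CE^{d/2}$ for all $E>0$.
\end{proposition}

The vector $\xi$ depends on the whole trajectory and is unknown to the method. Moreover the remainder cannot be neglected: for $p=2$, its bound at time $N$ exceeds the target accuracy by a factor $N$. The proof of Theorem \ref{thm:upper} shows that \eqref{eq:iteration} damps the linear part while following the remainder to the target accuracy.

\section{Lower bounds}\label{sec:lower}

The first bound is a rescaling of the classical one for quadratics \cite{NY,Nesterov04}.

\begin{proposition}\label{prop:quadratic}
For all $d>0$, $\cE_N\geq cN^{-d}$.
\end{proposition}

Below the critical dimension, a much stronger bound holds, even for gradient descent and against a larger family of methods. A \emph{local query} to a function $f$ returns the germ of $f$ at a chosen point. It thus reveals the value and all derivatives of $f$ at this point.

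\begin{theorem}\label{thm:lower}
Assume $d<d_c$. Call $f$ \emph{admissible} if $\nabla f$ is $1$-Lipschitz, the problem $(I-\nabla f,0)$ belongs to $\cC$, and its limit $y^*$ is the unique global minimizer of $f$.
\begin{enumerate}
\item Let $N$ be large enough. For every randomized method making $N$ local queries, there is an admissible $C^\infty$ function on $\R^{4N+5}$ such that $\|\hat y-y^*\|^2\geq cN^{-d/2}$ with probability at least $1/2$.
\item For every randomized method making an infinite sequence of local queries $\zeta^1,\zeta^2,\dots$ in $\ell^2$, there is an admissible function on $\ell^2$ such that, almost surely,
\begin{equation*}
\liminf_{n\to\infty}\frac{\ln\|\zeta^n-y^*\|^2}{\ln n}\geq-\frac d2\,.
\end{equation*}
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{ap:lower}. In the construction for Theorem \ref{thm:lower}, gradient descent follows a ridge. At an unknown time before $T$, a tiny bump pushes it in an unknown direction, which leads to the minimizer. To amplify the push within a time $T$, a negative curvature slightly larger than $1/T$ is enough. At distance $T^{-b}$ from $y^*$, hypothesis (H3) allows a negative curvature $T^{-\nu b}$. The construction is therefore possible when $\nu b<1$.

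The Lipschitz continuity of $\Phi'$ is also needed for the doubling to hold in all large dimensions. H\"older continuity of any order less than $1$ does not suffice; see Remark \ref{rem:holder}.

\section{Applications}\label{sec:applications}

\textbf{Application to gradient descent.} For optimization, the hypotheses can be stated in terms of the loss alone. Fix $\omega,B,M>0$. Consider the functions $f$ on $\ell^2$ with $1$-Lipschitz gradient and $M$-Lipschitz Hessian, and the starting points $y^0$, such that gradient descent with unit step satisfies
\begin{equation}\label{eq:loss}
f(y^t)-\inf f\leq B(t+1)^{-\omega}\,,\qquad t\geq0\,.
\end{equation}
Convexity is not assumed. Let $\cL_N$ be the infimum, over deterministic methods making $N$ evaluations of $(f,\nabla f)$, of the worst value of $f(\hat y)-\inf f$ in this class.

\begin{theorem}\label{thm:loss}
If $\omega<3$, then $\cL_N\asymp N^{-\omega}$. If $\omega>3$, then $\cL_N\asymp N^{-2\omega}$, and the iteration \eqref{eq:iteration}--\eqref{eq:weights} attains this rate.
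\end{theorem}

The proof is in Appendix \ref{ap:loss}.

\medskip
\textbf{Application to phase synchronization.} Let each vertex of $\Z^d$ hold a phase, and consider the nonlinear gossip step on $\ell^2(\Z^d)$
\begin{equation*}
\Phi(x)_v=x_v+\frac1{4d}\sum_{w\sim v}\sin(x_w-x_v)\,.
\end{equation*}

\begin{corollary}
Let $d\geq3$ and $y^0\in\ell^1(\Z^d)$ with $\|y^0\|_\infty\leq1$. Then \eqref{eq:iteration}--\eqref{eq:weights} gives $\|x^K\|^2\leq CN^{-d}$ in $O(N)$ communication rounds, where $C$ depends only on $d$ and $\|y^0\|_1$.
\end{corollary}

\begin{proof}
Take $y^*=0$. The operator $\Phi'(0)$ is the lazy simple random walk, which gives (H2). The inequality $|\cos s-\cos s'|\leq\max(|s|,|s'|)|s-s'|$ gives (H3) with $p=3$ and $M=2$, so $d_c=2$.

If $\|y^t\|_\infty\leq1$, then $y^{t+1}=W_ty^t$ for a symmetric stochastic matrix $W_t$ with edge weights in $[1/(10d),1/(4d)]$. Hence the $\ell^\infty$ and $\ell^1$ norms of $y^t$ do not increase. As $0\preceq W_t\preceq I$, we have $\|y^t\|^2-\|y^{t+1}\|^2\geq\langle y^t,(I-W_t)y^t\rangle$. The Nash inequality on $\Z^d$ \cite[Section 14]{Woess} states that $\|x\|^{2+4/d}\leq C\|x\|_1^{4/d}\sum_{v\sim w}(x_v-x_w)^2$. Thus $\|y^{t+1}\|^2\leq\|y^t\|^2-c\|y^t\|^{2+4/d}$, which gives (H1). Theorem \ref{thm:upper} applies.
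\end{proof}

This is the rate of local averaging, the benchmark of \cite{BBG}. Indeed, let $y^0$ have finite support and non-zero sum. By the Cauchy--Schwarz inequality, any iteration that conserves the sum and enlarges the support by one edge per round has squared error at least $cN^{-d}$ after $N$ rounds.

\section{Conclusion}

For smooth nonlinear iterations whose linearization at the limit is self-adjoint with spectrum in $[0,1]$, the rate of the simple iteration determines whether acceleration can be guaranteed. Above a critical dimension, the exponent doubles as in the linear case. Below it, the exponent cannot be improved in the worst case. The exact exponent at the critical dimension remains open. We have not optimized the constants, nor tested the weights \eqref{eq:weights} numerically.

\appendix

\section{Toolbox for the linear iteration}\label{ap:toolbox}

In this appendix, $H$ is any self-adjoint operator with $0\preceq H\preceq I$, and $W=I-H$.

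\subsection{The weights}
Recall the times $t_k$ from \eqref{eq:clock}, with $t_0=N$. For $a>0$ and $1\leq k\leq K$, set
\begin{equation*}
S_k(a)=\max_{1\leq i\leq k}\tau_i^2t_i^{-a-1}+\sum_{i=1}^k\tau_i^3t_i^{-a-2}\,.
\end{equation*}

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item For $1\leq k\leq K$, we have $0<\tau_k-\tau_{k-1}\leq1/4$. Consequently $t_k\leq2t_{k-1}$ and
\begin{equation}\label{eq:slack}
\tau_k(\tau_k-1)\leq\tau_{k-1}^2-\tau_k/2\,.
\end{equation}
\item For $1\leq s\leq N/2$, the number $n(s)$ of indices $k$ with $\tau_k\in[s,2s)$ satisfies $n(s)\asymp N/\ell(s)^2$.
\item If $1\leq s\leq N$ and $\tau_k\geq s$, then $t_k\geq cNs/\ell(s)^2$. Moreover $K\leq CN$ and $t_K\asymp N^2$.
\item $S_K(a)\leq CN^{-a-1}$ if $a>1$, and $S_K(a)\leq CN^{-2a}\ln^5N$ if $a\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) With $u=\tau_{k-1}/N<1$, the increment is at most $u(1-\ln u)^2/6\leq4/(6e)<1/4$. This gives $\tau_k\leq t_{k-1}$ and $\tau_{k-1}^2\geq\tau_k^2-\tau_k/2$.

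(2) On $[s,2s]$, the function $\ell$ stays within a factor $2$ of $\ell(s)$. Each increment $\tau_{k+1}-\tau_k$ with $\tau_k\in[s,2s)$ is therefore of order $s\ell(s)^2/N$. By (1), the sum of these increments lies in $[3s/4,5s/4]$.

(3) For $s<2$, use $t_k\geq N$. For $s\geq2$, use $t_k\geq(s/2)\,n(s/2)$. The case $s=N$ gives $t_K\geq cN^2$. Since $\sum_{2^j\leq N}\ell(2^j)^{-2}\leq C$, part (2) gives $K\leq CN$, and then $t_K\leq CN^2$.

(4) Group the indices $k$ such that $\tau_k\in[2^j,2^{j+1})$, where $2^j\leq N$. In this group, $t_{k-1}\geq t_k/2\geq T_j:=c\,2^jN/\ell(2^j)^2$. The sum of $\tau_kt_k^{-a-2}$ over the group is thus at most $\int_{T_j}^\infty t^{-a-2}\diff t$. Hence
\begin{equation*}
S_K(a)\leq C\sum_{2^j\leq N}4^jT_j^{-a-1}\leq CN^{-a-1}\sum_{2^j\leq N}2^{j(1-a)}(1+j)^{2a+2}\,.
\end{equation*}
The last sum is bounded if $a>1$, and is at most $CN^{1-a}\ln^5N$ if $a\leq1$.
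\end{proof}

\subsection{Stability and damping}
The \emph{linear scheme with forcing} $(e^k)$ starts from a point $x^0=z^0$ and reads
\begin{equation}\label{eq:linear}
w^k=x^{k-1}+\frac{z^{k-1}-x^{k-1}}{\tau_k}\,,\quad g^k=Hw^k+e^k\,,\quad x^k=w^k-g^k\,,\quad z^k=z^{k-1}-\tau_kg^k\,.
\end{equation}
It implies
\begin{equation}\label{eq:average}
x^k=x^{k-1}+\frac{z^k-x^{k-1}}{\tau_k}\,.
\end{equation}
So $x^k$ and $w^{k+1}$ are convex combinations of $z^0,\dots,z^k$. Set $Q(x)=\langle x,Hx\rangle$ and $V_k=\|z^k\|^2+\tau_k^2Q(x^k)$. The next lemma is the usual potential argument for Nesterov's method.

\begin{lemma}\label{lem:stability}
Without forcing, $V_k\leq V_{k-1}-\tau_kQ(w^k)$. With forcing, each of $\|z^k\|$, $\|x^k\|$, $\|w^{k+1}\|$ and $\tau_k\|H^{1/2}x^k\|$ is at most $V_0^{1/2}+\sqrt2\sum_{i\leq k}\tau_i\|e^i\|$.
\end{lemma}

\begin{proof}
Without forcing, $Q(x^k)\leq Q(w^k)-\|g^k\|^2$ because $H\preceq I$. Expanding $Q$ around $w^k$ gives, for any $u$,
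\begin{equation}\label{eq:descent}
Q(x^k)\leq Q(u)+2\langle g^k,w^k-u\rangle-\|g^k\|^2-Q(w^k-u)\,.
\end{equation}
Add the cases $u=x^{k-1}$ and $u=0$, with weights $\tau_k(\tau_k-1)$ and $\tau_k$. Since $\tau_kw^k-(\tau_k-1)x^{k-1}=z^{k-1}$, we get
\begin{equation*}
\tau_k^2Q(x^k)\leq\tau_k(\tau_k-1)Q(x^{k-1})+\|z^{k-1}\|^2-\|z^k\|^2-\tau_kQ(w^k)\,.
\end{equation*}
The first claim follows from \eqref{eq:slack}. The forcing at step $k$ adds $-(e^k,\tau_ke^k)$ to $(x^k,z^k)$. It thus increases the seminorm $V_k^{1/2}$ by at most $\sqrt2\tau_k\|e^k\|$. The bounds on $x^k$ and $w^{k+1}$ follow by convexity.
\end{proof}

Without forcing, $x^K=P(H)x^0$ for a polynomial $P$ that depends only on $N$.

\begin{lemma}\label{lem:damping}
For every $m>0$ and $\lambda\in[0,1]$, we have $(1+N^2\lambda)P(\lambda)^2\leq C(1+N^2\lambda)^{-m}$.
\end{lemma}

\begin{proof}
Consider the unforced scheme in $\R$ with $H=\lambda$, started from $1$, and write indices as subscripts. We have $V_k\leq V_0\leq2$ and $|x_k|,|z_k|\leq\sqrt2$. This settles the case $\lambda\leq4/N^2$. Otherwise, let $s=\lambda^{-1/2}\in[1,N/2]$, and let $k_0,\dots,k_1$ be the indices with $\tau_k\in[s,2s)$. Note that $k_1<K$. Set
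\begin{equation*}
\delta_k=x_k-x_{k-1}\,,\qquad E_k=\lambda x_k^2+(w_{k+1}-x_k)^2\,,\qquad U_k=V_k+s^2E_k\,.
\end{equation*}
Inequality \eqref{eq:descent} with $u=x_{k-1}$ gives $\lambda x_k^2+\delta_k^2\leq E_{k-1}$. By \eqref{eq:average}, $z_k-x_k=(\tau_k-1)\delta_k$, so $|w_{k+1}-x_k|\leq(1-1/\tau_k)|\delta_k|$. Hence $E_k\leq E_{k-1}-\delta_k^2/\tau_k$. With Lemma \ref{lem:stability} and $|x_k|\leq|w_k|$, we get for $k_0<k\leq k_1$
\begin{equation*}
U_{k-1}-U_k\geq\lambda\tau_kx_k^2+\frac{s^2\delta_k^2}{\tau_k}\geq\frac{x_k^2+s^2\delta_k^2}{2s}\,.
\end{equation*}
For these indices, $V_k\leq6x_k^2+8s^2\delta_k^2$ and $s^2E_k\leq x_k^2+s^2\delta_k^2$. Therefore $U_{k-1}\geq(1+1/(18s))U_k$. Also $U_{k_0}\leq2+x_{k_0}^2+(z_{k_0}-x_{k_0})^2\leq12$. Put $\theta=N/s=N\sqrt\lambda\geq2$. Lemma \ref{lem:weights}(2) and $\ell(s)\leq1+\ln\theta$ give
\begin{equation*}
\theta^2P(\lambda)^2\leq V_K\leq U_{k_1}\leq C\exp\Big(-\frac{c\,\theta}{(1+\ln\theta)^2}\Big)\,.
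\end{equation*}
The right-hand side decays faster than any power of $\theta$.
\end{proof}

\subsection{Comparison with a forced simple iteration}
We write $\|x\|_N=\|x\|+N\|H^{1/2}x\|$.

\begin{lemma}\label{lem:comparison}
Let $a,A>0$. Let $u^{t+1}=Wu^t-q^t$ for $t\geq N$, with
\begin{equation*}
\|\Delta u^t\|\leq At^{-a-1}\,,\qquad\|H\Delta u^t\|\leq At^{-a-2}\,,
\end{equation*}
and let $u(\cdot)$ be the piecewise linear interpolation of $(u^t)$. Consider the scheme \eqref{eq:linear} started from $u^N$, and set
\begin{equation*}
\Gamma_k=\sum_{i=1}^k\int_{t_{i-1}}^{t_i}\|e^i-q^{\fl t}\|\,\diff t\,.
\end{equation*}
Then, with $C$ depending only on $a$,
\begin{align}
\|w^k-u^{\fl t}\|&\leq CA\,S_k(a)+\sqrt2\,\Gamma_{k-1}\qquad\text{for }1\leq k\leq K,\ t\in[t_{k-1},t_k]\,,\label{eq:comp1}\\
\|x^K-u(t_K)\|_N&\leq C\big(A\,S_K(a)+\Gamma_K\big)\,.\label{eq:comp2}
\end{align}
\end{lemma}

\begin{proof}
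Set $\hat z^k=u(t_k)$ and $\hat x^0=u^N$. Define $\hat w^k$ by the first relation of \eqref{eq:linear}, and $\hat x^k$ by \eqref{eq:average}. Since $u'(t)=-Hu^{\fl t}-q^{\fl t}$, these sequences solve \eqref{eq:linear} with the forcing
\begin{equation*}
\hat e^k=\frac1{\tau_k}\int_{t_{k-1}}^{t_k}\big(q^{\fl t}+H(u^{\fl t}-\hat w^k)\big)\diff t\,.
\end{equation*}
The lag $L^k=\hat z^k-\hat x^k$ satisfies $L^0=0$ and
\begin{equation}\label{eq:lag}
L^k=\Big(1-\frac1{\tau_k}\Big)\big(L^{k-1}+\hat z^k-\hat z^{k-1}\big)\,,\qquad\hat w^k=\hat z^{k-1}-\Big(1-\frac1{\tau_k}\Big)L^{k-1}\,.
\end{equation}
The interval $[\fl{t_{k-1}},t_k]$ has length at most $2\tau_k$ and lies in $[t_k/4,t_k]$. On it, $u$ varies by at most $CA\tau_kt_k^{-a-1}$ and $Hu$ by at most $CA\tau_kt_k^{-a-2}$.

By \eqref{eq:lag}, $L^k$ is a convex combination of $L^{k-1}$ and $(\tau_k-1)(\hat z^k-\hat z^{k-1})$. Hence
\begin{equation}\label{eq:lag1}
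\|L^k\|\leq CA\,S_k(a)\,,\qquad\|\hat w^k-u^{\fl t}\|\leq CA\,S_k(a)\quad\text{for }t\in[t_{k-1},t_k]\,.
\end{equation}
Next, \eqref{eq:lag} and \eqref{eq:slack} give $\tau_k^2\|HL^k\|\leq(\tau_{k-1}^2-\tau_k/2)\|HL^{k-1}\|+CA\tau_k^3t_k^{-a-2}$. Summing, we obtain
\begin{equation}\label{eq:lag2}
\tau_k^2\|HL^k\|+\frac12\sum_{i=1}^k\tau_i\|HL^{i-1}\|\leq CA\,S_k(a)\,.
\end{equation}
For $t\in[t_{i-1},t_i]$, we have $\|H(u^{\fl t}-\hat w^i)\|\leq\|HL^{i-1}\|+CA\tau_it_i^{-a-2}$. Therefore
\begin{equation*}
\sum_{i=1}^k\tau_i\|e^i-\hat e^i\|\leq\Gamma_k+CA\,S_k(a)\,.
\end{equation*}
The difference of the two schemes starts from $0$ and has forcing $e^k-\hat e^k$. Lemma \ref{lem:stability} bounds $\|w^k-\hat w^k\|$, and \eqref{eq:comp1} follows with \eqref{eq:lag1}. As $\tau_K\geq N$, the same lemma bounds $\|x^K-\hat x^K\|_N$. Finally $u(t_K)-\hat x^K=L^K$ and $N^2Q(L^K)\leq\|L^K\|\,\tau_K^2\|HL^K\|$. So \eqref{eq:lag1} and \eqref{eq:lag2} give \eqref{eq:comp2}.
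\end{proof}

\section{Proof of Proposition \ref{prop:linearization}}\label{ap:linearization}

The notation $u^t=O(t^{-a})$ means that $\|u^t\|\leq C(t+1)^{-a}$ for all $t\geq0$.

\begin{lemma}\label{lem:smoothing}
Let $a>0$ and $u^{t+1}=Wu^t-q^t$, with $u^t=O(t^{-a})$. Assume one of the following:
\begin{itemize}
\item[(i)] $q^t=O(t^{-a'})$ for some $a'>a+1$;
\item[(ii)] $q^t=O(t^{-a-1})$ and $\Delta q^t=O(t^{-a-2})$.
\end{itemize}
Then $Hu^t$ and $\Delta u^t$ are $O(t^{-a-1})$.
\end{lemma}

\begin{proof}
As $\Delta u^t=-Hu^t-q^t$, it is enough to bound $Hu^t$. With $s=\fl{t/2}$,
\begin{equation*}
Hu^t=HW^{t-s}u^s-\sum_{i=s}^{t-1}HW^{t-1-i}q^i\,.
\end{equation*}
Since $\|HW^n\|\leq1/(n+1)$, the first term is $O(t^{-a-1})$. In case (i), the sum has norm at most $C(t+1)^{-a'}\ln(t+2)$. In case (ii), write it as $(I-W^{t-s})q^t+\sum_iHW^{t-1-i}(q^i-q^t)$, and use $\|q^i-q^t\|\leq C(t-i)(t+1)^{-a-2}$.
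\end{proof}

Translate so that $y^*=0$, and set $q(x)=Wx-\Phi(x)$. Then $q(0)=0$ and $q'(0)=0$, so (H3) gives
\begin{equation}\label{eq:q}
\|q'(x)\|\leq M\|x\|^\nu\,,\qquad\|q(x)-q(x')\|\leq M\max(\|x\|,\|x'\|)^\nu\|x-x'\|\,.
\end{equation}
With $q^t=q(y^t)$, we have $y^{t+1}=Wy^t-q^t$ and $q^t=O(t^{-pb})$. Moreover,
\begin{equation}\label{eq:deltaq}
\Delta q^t=A_t\Delta y^t\,,\qquad A_t=\int_0^1q'(y^t+\theta\Delta y^t)\,\diff\theta=O(t^{-\nu b})\,.
\end{equation}

\textbf{Regularity of the trajectory.} The assumption $d>d_c$ reads $pb>b+1$. Lemma \ref{lem:smoothing}(i) gives $\Delta y^t=O(t^{-b-1})$, and so $\Delta q^t=O(t^{-pb-1})$. Applying the lemma again, to $\Delta y^{t+1}=W\Delta y^t-\Delta q^t$, we get
\begin{equation}\label{eq:regularity}
\Delta y^t=O(t^{-b-1})\,,\qquad H\Delta y^t=O(t^{-b-2})\,,\qquad\Delta^2y^t=O(t^{-b-2})\,.
\end{equation}
By (H3), $\Delta A_t=O(t^{-\nu b-1})$. Hence $\Delta^2q^t=(\Delta A_t)\Delta y^{t+1}+A_t\Delta^2y^t=O(t^{-pb-2})$.

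\medskip
\textbf{Construction of $\xi$.} Let $\Pi_s$ be the spectral projection of $H$ on $[0,1/(s+2)]$. On its range, $W$ is invertible and $\|W^{-s-1}\Pi_s\|\leq e$. Define
\begin{equation*}
\xi=y^0-\sum_{s\geq0}W^{-s-1}\Pi_sq^s\,.
\end{equation*}
The series converges because $pb>1$. From $y^t=W^ty^0-\sum_{s<t}W^{t-1-s}q^s$, we get
\begin{equation*}
r^t=\sum_{s\geq t}W^{t-1-s}\Pi_sq^s-\sum_{s<t}W^{t-1-s}(I-\Pi_s)q^s\,.
\end{equation*}
The first sum is $O(t^{1-pb})$. In the second, the term of index $s$ has norm at most $Ce^{-(t+1)/(s+2)}(s+1)^{-pb}\leq C(t+1)^{-pb}$. So $r^t=O(t^{-a})$ with $a=pb-1$. Since $r^{t+1}=Wr^t-q^t$, Lemma \ref{lem:smoothing}(ii) applies to $r^t$ and then to $\Delta r^t$. This gives the other bounds on the remainder.

Finally $W^t\xi=y^t-r^t=O(t^{-b})$. For $E\leq1/2$ and $t=\fl{1/E}$,
\begin{equation*}
\sigma([1-E,1])\leq(1-E)^{-2t}\|W^t\xi\|^2\leq CE^{2b}=CE^{d/2}\,.
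\end{equation*}
For $E>1/2$, use $\|\xi\|\leq C$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{ap:upper}

The number of evaluations is $N+K\leq CN$ by Lemma \ref{lem:weights}. We keep the notation of Appendix \ref{ap:linearization}. We may assume that $N$ exceeds any given constant. Indeed, for bounded $N$ the number of steps is bounded, and $\|\Phi(x)\|\leq\|x\|+M\|x\|^p$.

The iteration \eqref{eq:iteration} is the scheme \eqref{eq:linear}, started from $y^N$, with forcing $e^k=q(w^k)$. We use Lemma \ref{lem:comparison} twice, with the same quantities $\Gamma_k$.

\medskip
\textbf{The iterates stay close to the simple iteration.} Set $D_0=0$ and
\begin{equation*}
D_k=\max_{1\leq i\leq k}\ \sup_{t\in[t_{i-1},t_i]}\|w^i-y^{\fl t}\|\,,\qquad S=S_K(b)\,.
\end{equation*}
By \eqref{eq:regularity}, the bound \eqref{eq:comp1} applies to $u^t=y^t$ with exponent $b$. It gives a constant $C_1$ such that
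\begin{equation}\label{eq:boot1}
D_k\leq C_1S+\sqrt2\,\Gamma_{k-1}\,.
\end{equation}
By \eqref{eq:q}, (H1), $\nu b>1$ and $t_K\leq CN^2$,
\begin{equation}\label{eq:boot2}
\Gamma_k\leq MD_k\int_N^{t_K}(Rt^{-b}+D_k)^\nu\,\diff t\leq C\big(N^{1-\nu b}+N^2D_k^\nu\big)D_k\,.
\end{equation}
We claim that
\begin{equation}\label{eq:exponents}
N^2S^\nu\leq CN^{1-\nu b}\,,\qquad N^{1-\nu b}S\leq CN^{-2b}\,.
\end{equation}
If $b>1$, then $S\leq CN^{-b-1}$ by Lemma \ref{lem:weights}(4), and both bounds follow from $\nu\geq1$. If $b\leq1$, then $S\leq CN^{-2b}\ln^5N$, and both follow from $\nu b>1$.

Suppose that $D_{k-1}\leq2C_1S$. Then \eqref{eq:boot2} and \eqref{eq:exponents} give $\Gamma_{k-1}\leq CN^{1-\nu b}S$. For large $N$, \eqref{eq:boot1} then gives $D_k\leq2C_1S$. By induction this holds up to $k=K$. Using \eqref{eq:boot2} and \eqref{eq:exponents} once more,
\begin{equation}\label{eq:gamma}
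\Gamma_K\leq CN^{-2b}\,.
\end{equation}

\textbf{The remainder is followed to the target accuracy.} Subtract from the iteration the unforced scheme started from $W^N\xi$. The difference starts from $r^N$ and has the same forcing $e^k$. The sequence $r^t$ has the same forcing $q^t$ as $y^t$. By Proposition \ref{prop:linearization}, the bound \eqref{eq:comp2} applies to $u^t=r^t$ with exponent $a=pb-1$:
\begin{equation*}
\|x^K-P(H)W^N\xi-r(t_K)\|_N\leq C\big(S_K(a)+\Gamma_K\big)\,.
\end{equation*}
If $a>1$, then $S_K(a)\leq CN^{-pb}\leq CN^{-2b}$. If $a\leq1$, then $S_K(a)\leq CN^{-2a}\ln^5N\leq CN^{-2b}$, as $a>b$. Moreover $t_K\asymp N^2$ and $Q(r)\leq\|r\|\|Hr\|$, so $\|r(t_K)\|_N\leq CN^{-2a}$. With \eqref{eq:gamma}, we conclude that
\begin{equation*}
\|x^K-P(H)W^N\xi\|_N\leq CN^{-2b}\,.
\end{equation*}

\textbf{The linear part is damped.} Take $m=d/2+1$ in Lemma \ref{lem:damping}. The bound on $\sigma$ and a dyadic decomposition give
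\begin{equation*}
\|P(H)W^N\xi\|_N^2\leq C\int\big(1+N^2(1-\lambda)\big)^{-m}\diff\sigma(\lambda)\leq C\sum_{j\geq0}2^{-jm}\Big(\frac{2^j}{N^2}\Big)^{d/2}\leq CN^{-d}\,.
\end{equation*}
As $4b=d$, we have proved that $\|x^K\|^2+N^2Q(x^K)\leq CN^{-d}$.

If $\Phi=I-\nabla f$, then $\nabla f(x)=Hx+q(x)$, so $|f(x)-f(0)|\leq Q(x)/2+M\|x\|^{p+1}$. At $x=x^K$, the last term is at most $CN^{-d-2\nu b}\leq CN^{-d-2}$. \qed

\section{Proofs of the lower bounds of Section \ref{sec:lower}}\label{ap:lower}

\subsection{Proof of Proposition \ref{prop:quadratic}}\label{ap:quadratic}
Let $n=2N+1$. Let $A$ be the $n\times n$ tridiagonal matrix with $1/2$ on the diagonal and $-1/4$ next to it. Its eigenvalues $\sin^2(j\pi/(2n+2))$ lie in $[(n+1)^{-2},1]$. For $\alpha>0$ and orthonormal vectors $v_1,\dots,v_n$, set
\begin{equation*}
Ux=(\langle x,v_j\rangle)_{j\leq n}\,,\qquad f(x)=\frac12\langle Ux,AUx\rangle-\frac\alpha4\langle x,v_1\rangle\,.
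\end{equation*}
Gradient descent from $0$ converges to $y^*=\alpha\sum_j(1-j/(n+1))v_j$, and $\|y^t-y^*\|\leq e^{-t/(n+1)^2}\|y^*\|$. Choose $\alpha$ so that $\|y^*\|=cN^{-2b}$. For small $c$, the problem belongs to $\cC$.

Given a deterministic method, choose $v_k$ after its $k$-th query, orthogonal to the first $k$ queries and to $v_1,\dots,v_{k-1}$. Choose $v_{N+1},\dots,v_n$ orthogonal to all queries and to $\hat y$. This is consistent: as $A$ is tridiagonal, the value and gradient of $f$ at the $k$-th query depend only on $v_1,\dots,v_k$. Then
\begin{equation}\label{eq:tail}
\|\hat y-y^*\|^2\geq\|U(\hat y-y^*)\|^2\geq\sum_{j>N}\langle y^*,v_j\rangle^2\geq\frac{\|y^*\|^2}8\geq cN^{-d}\,.
\end{equation}
This proves the proposition. \qed

\subsection{A family of functions with a hidden minimizer}\label{ap:family}
Fix a smooth even function $\chi:\R\to[0,1]$, non-increasing on $[0,\infty)$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Define $g\geq0$ on $[0,\infty)$ by
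\begin{equation*}
g(1)=0\,,\qquad g'(r)=-r\chi(2r)+(r-1)(1-\chi(2r))\,.
\end{equation*}
Thus $g(r)=g(0)-r^2/2$ near $0$, $g(r)=(r-1)^2/2$ for $r\geq1/2$, and $-g'(r)\geq\min(r,1-r)$ on $[0,1]$.

Let $T$ be a large integer and $e_1,\dots,e_T$ the canonical basis of $\R^T$. For $u\in\R^T$, set
\begin{equation*}
\psi_i(u)=\chi(2\|u-e_i\|)\,,\qquad G_i(u)=(1-\psi_i(u))\,g(\|u\|)+\psi_i(u)\Big(\frac{\|u-e_i\|^2}2-1\Big)\,.
\end{equation*}
Then $G_i\geq-1$, with equality only at $e_i$. Let
\begin{equation*}
\mu=\frac{\ln^2T}T\,,\qquad\varepsilon=(1+\mu)^{-T}\,,\qquad s_t=1-\Big(1-\frac1T\Big)^t\,.
\end{equation*}
Note that $\varepsilon$ decays faster than any power of $T$. For $1\leq i\leq T$ and $0\leq j<T$, define on $\R\times\R^T$
\begin{equation*}
F_{ij}(s,u)=\frac{(s-1)^2}{2T}+\mu G_i(u)-\varepsilon\,\chi\big(6T(s-s_j)\big)\,\chi(\|u\|)\,u_i\,.
\end{equation*}
We call $\{|s-s_j|\leq1/(6T)\}$ the \emph{slab} $j$, and $\{\|u-e_i\|\leq1/2\}$ the \emph{well} $i$. The wells are disjoint. Since $s_{t+1}-s_t\geq1/(eT)$ for $t<T$, the slabs are disjoint, and slab $j$ contains no $s_t$ with $t\neq j$. On every slab, $1-s>1/4$.

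\begin{lemma}\label{lem:family}
For $T$ large enough, the following holds, with a universal constant $C$.
\begin{enumerate}
\item $\|\nabla^2F_{ij}\|+\|\nabla^3F_{ij}\|\leq C\mu$. On the ball of radius $1/4$ around $(1,e_i)$, the function $F_{ij}$ is quadratic.
\item The point $(1,e_i)$ is the unique global minimizer, and $F_{ij}\geq\min F_{ij}+\mu$ outside well $i$.
\item Gradient descent from $0$ satisfies $\|y^t-(1,e_i)\|\leq9e^{-t/T}$.
\item Let $(i,j)$ be uniformly distributed. For any randomized method making local queries, the probability that one of its first $n$ queries lies in well $i$ is at most $2n/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The second and third derivatives of $G_i$ are bounded independently of $T$, and those of the last term of $F_{ij}$ are at most $C\varepsilon T^3$. On the ball, $\psi_i=1$ and the last term vanishes.

(2) On slab $j$, the first term is at least $1/(32T)>\varepsilon$. So the sum of the first and last terms is non-negative everywhere, and vanishes only for $s=1$. The claim follows because $G_i\geq0$ outside well $i$.

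(3) The first coordinate of $y^t$ is $s_t$. Indeed the last term of $F_{ij}$ is met only at time $j$, when $u=0$, and its gradient there is $(0,-\varepsilon e_i)$. The function $G_i$ is invariant under the orthogonal maps that fix $e_i$. So the second coordinate of $y^t$ is $r_te_i$, where $r_t=0$ for $t\leq j$, $r_{j+1}=\varepsilon$, and afterwards
\begin{equation*}
r_{t+1}=r_t+\mu\varphi(r_t)\,,\qquad\varphi(r)=-\frac{\diff}{\diff r}\big[g(r)-\chi(2-2r)\big]\,.
\end{equation*}
On $[0,1]$ we have $\min(r,1-r)\leq\varphi(r)\leq C(1-r)$. For large $T$, the sequence $r_t$ is thus non-decreasing and stays in $[0,1]$. It is multiplied by at least $1+\mu$ at each step until it reaches $1/2$. By the choice of $\varepsilon$, this happens by time $2T$. From then on, $1-r_t$ is multiplied by at most $1-\mu\leq e^{-1/T}$ at each step. Hence $1-r_t\leq e^{2-t/T}$ for all $t$. Also $1-s_t\leq e^{-t/T}$.

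(4) Outside the closed set formed by slab $j$ and well $i$, $F_{ij}$ equals $F(s,u)=(s-1)^2/(2T)+\mu g(\|u\|)$. Fix the randomness of the method and run it on $F$. Its first $n$ queries meet at most $n$ slabs and $n$ wells. With probability at least $1-2n/T$, they avoid slab $j$ and well $i$. In that case the method makes the same queries on $F_{ij}$.
\end{proof}

For $\rho>0$, set $f_{ij}(x)=\rho^2F_{ij}(x/\rho)$. The iterates of gradient descent are multiplied by $\rho$, and
\begin{equation}\label{eq:scaling}
\|\nabla^2f_{ij}\|\leq C\mu\leq1\,,\qquad\|\nabla^3f_{ij}\|\leq C\mu/\rho\,.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
(1) Take $\rho=c_0T^{-b}$. For small $c_0$, Lemma \ref{lem:family}(3) gives (H1) with $y^*=\rho(1,e_i)$. Hypothesis (H2) holds because $y^*$ is a minimizer and $\|\nabla^2f_{ij}\|\leq1$. The third derivative vanishes within distance $\rho/4$ of $y^*$, so
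\begin{equation*}
\|\nabla^3f_{ij}(x)\|\leq C\mu\rho^{-\nu}\|x-y^*\|^{p-2}\,,\qquad\mu\rho^{-\nu}=c_0^{-\nu}\,T^{\nu b-1}\ln^2T\,.
\end{equation*}
As $\nu b<1$, (H3) holds for large $T$. Thus all the functions $f_{ij}$ are admissible.

Take $T=4(N+1)$ and count the output as an additional query. By Lemma \ref{lem:family}(4), there is a pair $(i,j)$ for which $\hat y/\rho$ lies outside well $i$ with probability at least $1/2$. On this event, $\|\hat y-y^*\|^2\geq\rho^2/4\geq cN^{-d/2}$.

\medskip
(2) For each $m\geq m_0$, let $f_m$ be the function above with $T=2^m$, $\rho_m=c_02^{-mb}$ and an independent uniform pair $(i,j)$. Identify $\ell^2$ with the Hilbert sum of the spaces $\R^{1+2^m}$, and set $f(x)=\sum_mf_m(x_m)$. The series converges by \eqref{eq:scaling}, since $\sum_m\rho_m^2<\infty$.

Gradient descent acts on each block separately, and the Hessian is block diagonal. For large $m_0$, the bound on the Hessian, (H2), (H3) and the uniqueness of the minimizer therefore pass from the blocks to $f$. For small $c_0$, (H1) follows from
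\begin{equation*}
\|y^t-y^*\|^2\leq81c_0^2\sum_m2^{-2mb}e^{-2t/2^m}\leq Cc_0^2(t+1)^{-2b}\,.
\end{equation*}
Let $n_m=\fl{2^m/m^2}$. Conditionally on the other blocks, a local query to $f$ can be answered from a local query to $f_m$. By Lemma \ref{lem:family}(4), the probability that one of the first $n_m$ queries finds the well of block $m$ is at most $2/m^2$. By the Borel--Cantelli lemma, almost surely this happens for finitely many $m$ only.

For large $n$, take the least $m\geq m_0$ with $n_m\geq n$. Then $2^m=n^{1+o(1)}$ and $\|\zeta^n-y^*\|^2\geq\rho_m^2/4=n^{-d/2-o(1)}$. By Fubini's theorem, there is a fixed $f$ for which this holds almost surely. \qed

\section{Proof of Theorem \ref{thm:main} at the critical dimension}\label{ap:critical}

In this appendix $\nu b=1$, so that $b\leq1$ and $pb=b+1$.

\subsection{Upper bound}
We stop the iteration \eqref{eq:iteration} early. Fix $0<\theta<1/(1+2^p\kappa)$ and set $T=N^{1+\theta}$. For large $N$, there is a first index $k_*\leq K$ with $t_{k_*}\geq T$, and $t_{k_*}\leq2T$. We use the notation of Appendices \ref{ap:linearization} and \ref{ap:upper}.

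Let $0<a<a_1<b$. As $q^t=O(t^{-b-1})$, Lemma \ref{lem:smoothing}(i) gives $\Delta y^t=O(t^{-a_1-1})$. Then $\Delta q^t=O(t^{-a_1-2})$ by \eqref{eq:deltaq}, and a second use of the lemma gives $H\Delta y^t=O(t^{-a-2})$. So Lemma \ref{lem:comparison} applies to $y^t$ with exponent $a$. Lemma \ref{lem:weights}(3) gives $\tau_k\leq Ct_kN^{-1}\ln^2N$, hence
\begin{equation*}
S_{k_*}(a)\leq CN^{-2}T^{1-a}\ln^4N\,.
\end{equation*}
Let $k\leq k_*$ and suppose that $D_{k-1}\leq R(2T)^{-b}$. For $i<k$ and $t\in[t_{i-1},t_i]$, \eqref{eq:q} gives $\|q(w^i)-q^{\fl t}\|\leq M(2Rt^{-b})^\nu D_i=2^\nu\kappa D_i/t$. By \eqref{eq:comp1}, for all $k'\leq k$,
\begin{equation*}
D_{k'}\leq CS_{k_*}(a)+2^p\kappa\sum_{1\leq i<k'}D_i\ln\frac{t_i}{t_{i-1}}\,.
\end{equation*}
The discrete Gr\"onwall inequality yields
\begin{equation*}
D_k\leq CS_{k_*}(a)\Big(\frac{2T}N\Big)^{2^p\kappa}\leq CT^{-b}\cdot T^{b-a}N^{\theta(1+2^p\kappa)-1}\ln^4N\,.
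\end{equation*}
Choose $a$ so close to $b$ that the factor after $T^{-b}$ tends to $0$. For large $N$, we obtain $D_k\leq R(2T)^{-b}$, and by induction this holds for $k=k_*$. Thus $\|w^{k_*}-y^*\|^2\leq CT^{-2b}=CN^{-(1+\theta)d/2}$, after at most $CN$ evaluations. Letting $\theta$ increase to $1/(1+2^p\kappa)$ gives the upper bound.

\subsection{Lower bound}
Let $s_0=1/2$ and $s_{t+1}=s_t-s_t^p$. The increments of $s_t^{-\nu}$ lie between two positive constants, so $s_t\asymp(t+1)^{-b}$. With $\chi$ as in Appendix \ref{ap:family}, set
\begin{equation*}
h(s,u)=s^{\nu}u\,\chi\Big(\frac u{2s}\Big)\quad\text{if }s>0\,,\qquad h(s,u)=0\quad\text{if }s\leq0\,.
\end{equation*}
This function is homogeneous of degree $p$, supported in $\{|u|\leq2s\}$, and smooth away from the origin. Hence it is $C^1$, and $\|h''\|\leq C|s|^{p-2}$ away from the origin.

Fix $\alpha>0$, and let $N$ be so large that $\alpha s_N^\nu\leq1/2$. Put $\delta=s_{2N}^p/3$ and $\varepsilon=\delta^2s_{2N+1}^{p-2}$, so that $\varepsilon\asymp N^{-b-3}$. On $\R^2$, with $y^0=(1/2,0)$, consider
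\begin{equation*}
\Phi_0(s,u)=\big(s-\max(s,0)^p,\ u+\alpha h(s,u)\big)\,,\qquad\Phi_j(s,u)=\Phi_0(s,u)+\Big(0,\ \varepsilon\chi\Big(\frac{s-s_j}\delta\Big)\Big)\,,
\end{equation*}
for $N\leq j\leq2N$. The $N+1$ slabs $\{|s-s_j|\leq\delta\}$ are disjoint and lie in $\{s\geq s_{2N+1}\}$. Each contains only one of the $s_t$.

Under $\Phi_0$ we have $y^t=(s_t,0)\to0$. Under $\Phi_j$ we have $y^t=(s_t,u_t)$, with $u_t=0$ for $t\leq j$, $u_{j+1}=\varepsilon$, and afterwards
\begin{equation*}
u_{t+1}=u_t\Big(1+\alpha s_t^\nu\chi\Big(\frac{u_t}{2s_t}\Big)\Big)\,.
\end{equation*}
The sequence $u_t$ is non-decreasing, and $u_{t+1}\leq3s_t$ whenever $u_{t+1}>u_t$. So it has a limit $u_*$, and $u_*-u_t\leq3s_t$.

All these problems satisfy (H1) with a constant $R'$ depending only on $p$. They satisfy (H2) with $W=I$. Their limits lie on the axis $\{s=0\}$, and their second derivatives are at most $C'(1+\alpha)|s|^{p-2}$ off this axis, where $C'$ depends only on $p$. Hence (H3) holds with $M'=C'(1+\alpha)$.

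We now bound $u_*$ from below. Let $T$ be the first time at which $u_T>s_T$. For $j<t<T$,
\begin{equation*}
\frac{u_{t+1}}{u_t}=1+\alpha s_t^\nu\geq(1-s_t^\nu)^{-\alpha/4}=\Big(\frac{s_t}{s_{t+1}}\Big)^{\alpha/4}\,.
\end{equation*}
So $u_T\geq\varepsilon(s_{j+1}/s_T)^{\alpha/4}\geq\varepsilon(s_{j+1}/u_T)^{\alpha/4}$, which gives
\begin{equation*}
u_*\geq u_T\geq s_{j+1}\Big(\frac\varepsilon{s_{j+1}}\Big)^{4/(4+\alpha)}\geq cN^{-b-12/(4+\alpha)}\,.
\end{equation*}
A deterministic method making $N$ queries to $\Phi_0$ misses some slab $j$, and returns the same point on $\Phi_j$. On one of these two problems, its squared error is at least $u_*^2/4\geq cN^{-d/2-24/(4+\alpha)}$.

A dilation of the space by $R/R'$ changes $(M',R')$ into $(M'(R'/R)^\nu,R)$. Let $\kappa_0=C'(R')^\nu$. If $\kappa>\kappa_0$, the choice $\alpha=\kappa/\kappa_0-1$ puts the dilated problems in $\cC$, and $24/(4+\alpha)\leq24\kappa_0/\kappa$. If $\kappa\leq\kappa_0$, the claimed bound follows from Proposition \ref{prop:quadratic} as soon as $C_p\geq\kappa_0d_c/2$. \qed

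\begin{remark}\label{rem:holder}
The same argument shows that H\"older continuity is not enough. Let $d>0$ be arbitrary, and replace (H3) by $\|\Phi'(x)-\Phi'(x')\|\leq M\|x-x'\|^\eta$ with $0<\eta<1$. For $N\geq2$, take $\Phi_0(s,u)=((1-1/N)s,u)$ and $y^0=(s_0,0)$ with $s_0=cN^{-b}$. Define $\Phi_j$ as above for $0\leq j\leq N$, with $s_j=(1-1/N)^js_0$, $\delta=s_0/(12N)$ and $\varepsilon=c\,\delta^{1+\eta}$. For small $c$ these problems are in the modified class. The slabs are disjoint, and the limits of $\Phi_0$ and $\Phi_j$ are at distance $\varepsilon$. So the optimal error is at least $cN^{-(1+\eta)(d/2+2)}$. This is much larger than $N^{-d}$ when $d>4(1+\eta)/(1-\eta)$.
\end{remark}

\section{Proof of Theorem \ref{thm:loss}}\label{ap:loss}

\textbf{The case $\omega>3$.} As $\nabla f$ is $1$-Lipschitz, $\|\Delta y^t\|^2\leq2(f(y^t)-f(y^{t+1}))$. By \eqref{eq:loss} and the Cauchy--Schwarz inequality,
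\begin{equation*}
\sum_{s=t}^{2t}\|\Delta y^s\|\leq\sqrt{2B}\,(t+1)^{-(\omega-1)/2}\,.
\end{equation*}
Summing over dyadic blocks shows that $y^t$ has a limit $y^*$, and that (H1) holds with $d=2(\omega-1)>4$. The point $y^*$ is a global minimizer, which gives (H2), and (H3) holds with $p=2$. Theorem \ref{thm:upper} gives $f(x^K)-\inf f\leq CN^{-d-2}=CN^{-2\omega}$.

For the lower bound, take the quadratic function of Appendix \ref{ap:quadratic} with this value of $d$. The bound $\|HW^n\|\leq1/(n+1)$ gives $f(y^t)-\inf f\leq\|y^{\fl{t/2}}-y^*\|^2/(t+1)$. So \eqref{eq:loss} holds if the constant in $\|y^*\|=cN^{-2b}$ is small. By \eqref{eq:tail} and the bound on the eigenvalues of $A$, we have $f(\hat y)-\inf f\geq cN^{-d-2}$.

\medskip
\textbf{The case $\omega<3$.} Gradient descent gives the upper bound. For the lower bound, take the functions $f_{ij}$ of Appendix \ref{ap:family} with $T=4(N+1)$, and define $\rho$ by $\mu\rho^2=c_0T^{-\omega}$. By \eqref{eq:scaling} and Lemma \ref{lem:family}(3),
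\begin{equation*}
f_{ij}(y^t)-\inf f_{ij}\leq C\mu\rho^2e^{-2t/T}\,,
\end{equation*}
so \eqref{eq:loss} holds for small $c_0$. The Lipschitz constant of the Hessian is at most $C\mu/\rho=Cc_0^{-1/2}T^{(\omega-3)/2}\ln^3T$, which is less than $M$ for large $N$. By Lemma \ref{lem:family}(4), there is a pair $(i,j)$ for which $\hat y/\rho$ lies outside well $i$. Lemma \ref{lem:family}(2) then gives $f_{ij}(\hat y)-\inf f_{ij}\geq\mu\rho^2\geq cN^{-\omega}$. Small values of $N$ follow because $\cL_N$ is non-increasing. \qed

\end{document}
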